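# Beyond Plan B

Claude

*Autonomous unpublished manuscript*

## Tight Uncertainty/Time Trade-Offs for Integer Programming

**Abstract.** An integer program must be answered tomorrow morning. Tonight there is time for hard computations, but $k$ coefficients are still unknown. Kenyon and Sellmann showed how to prepare in several cases where $k$ is constant. We determine what the night is worth when $k$ is large and the morning may run any algorithm on any stored data. We consider bounded maximization programs with non-negative variables and profits.

With $k$ uncertain profits, an approximation ratio $k^\gamma$, $0<\gamma<1/2$, can be reached with storage and morning time $2^{O(k^{1-2\gamma}\log k)}$ times a polynomial. We prove that this exponent is optimal under the non-uniform Exponential Time Hypothesis. It is optimal up to logarithmic factors for general programs, and up to a factor $k^\epsilon$ for packing programs with quasi-polynomially many constraints.

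Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we also determine, up to a factor $n^\epsilon$, the best ratio at polynomial cost for packing programs with $n$ variables and $k=n^\kappa$ uncertain coefficients, $0<\kappa\le1$. It is $\sqrt k$ for profits, $\min(k,\sqrt n)$ for profits at unknown positions, $k$ for matrix entries, and $\max(k,\sqrt n)$ for right-hand sides. Under the same assumption, maximum weight independent set on a graph known in advance cannot be approximated within $n^{1/2-\epsilon}$ at polynomial cost, which matches the known algorithm.

## 1 Introduction

A freight carrier must announce at six in the morning which shipments it accepts. Its fleet, and the rules about which shipments can travel together, are known the evening before. The bids, and perhaps some capacities, arrive at the last minute. The problem is NP-hard, so a solver has to run at night, when the data is incomplete. How much of the night's work can be carried over into the morning?

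Kenyon and Sellmann [19] proposed to store a list of plans that contains a good feasible solution for every scenario. For an integer program in which $k$ profits can change substantially, their list gives a $(1+\epsilon)$-approximation and has polynomial length for constant $k$. They also showed that lists can be exponentially long when many coefficients vary.

Two questions remain. What can be achieved when $k$ is large? And is the obstacle real, or is it caused by the use of lists? A morning algorithm could repair plans, combine them, or consult a quite different data structure.

**Related Work:** Lists of solutions are studied as approximation sets in parametric optimization [17, 22, 23] and as $K$-adaptability in robust optimization [10, 20]. Exponential lower bounds on their length are known when there are many parameters [10, 22]. These bounds do not restrict other morning algorithms.

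General preprocessing is the subject of knowledge compilation [6]. Closest to our work, Feige and Jozeph [13] allowed unlimited preprocessing before a weight vector is revealed. Their work gives an $O(\sqrt n)$-approximation for maximum weight independent set on a known graph (see also [4]), and shows that some hardness survives preprocessing. We know of no earlier lower bound that reaches the exponent $1/2$. Without preprocessing, ratio $n^{1-\epsilon}$ is NP-hard [15, 27], and ratio $n^\gamma$ takes time $2^{n^{1-\gamma\pm\epsilon}}$ under the randomized Exponential Time Hypothesis [7].

Square-root guarantees also arise in sketching set functions [2, 14] and in approximating convex bodies by polytopes [3]. Hardness for constraint satisfaction problems whose structure is known in advance was introduced in [12]. Optimal results of that kind were proved by Austrin, Brown-Cohen and Håstad [1].

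**Contribution:** We allow any stored data and any morning algorithm, and obtain matching bounds in two senses.

First, we find the trade-off between uncertainty, time and quality for uncertain profits. For ratio $\alpha=k^\gamma$, $0<\gamma<1/2$, the logarithm of the cost is essentially $k/\alpha^2$. A list achieves this (Theorem 1). Under the non-uniform Exponential Time Hypothesis, no other method does substantially better (Corollary 1). This remains true for packing programs with quasi-polynomially many constraints (Theorem 5).

Second, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we find the best exponent of the ratio at polynomial cost for packing programs, for uncertainty in each part of the program (Theorems 6 and 7). This needs a new algorithm. It handles an unknown objective together with $k$ unknown packing constraints at ratio $O(\sqrt n+k)$, so the two losses add instead of multiplying (Theorem 4).

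Several ingredients are borrowed. The existence of lists as in Theorem 1 essentially follows from Barvinok's theorem [3], and we give a short construction that uses only a solver. Lemma 3 combines the graph test of [25], its analysis in [16], and the functional folding of [1]. A test with similar parameters can be extracted from [1]. The passage from tests to independent sets follows [11, 26]. The main new step in Theorem 5 is to let the constraints decode the hard instance from the variables that a solution selects.

## 2 Uncertain Objectives

**Definition 1 (Uncertain Integer Program).** *An* uncertain integer program (UIP) *is a program $\max\{p\cdot x: Ax\le b,\ x\in\mathbb Z^n_{\ge0}\}$ in which some coefficients are known only to lie in given intervals. A* scenario *fixes their values. We assume throughout that $p\ge0$, and that the constraints without uncertain coefficients have a non-empty, bounded set $X$ of integer solutions.*

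**Definition 2 (Prearrangement and Cost).** *An* $\alpha$-prearrangement of cost $S$ *is a program of at most $S$ bits, stored data included. Given any scenario, it prints within $S$ steps a feasible solution of value at least $\mathrm{OPT}/\alpha$. No limit is placed on the effort of finding this program.*

Each revealed coefficient is assumed to have at most as many bits as the UIP. *Polynomial cost* means polynomial in the encoding length of the UIP. A *solver call* maximizes a given non-negative linear function over $X$, and its result is a *plan*. We write $U_j=\max_{x\in X}x_j$ and discard variables with $U_j=0$.

Our main algorithms start from a set of plans whose average treats all coordinates fairly.

**Lemma 1.** *Let $J$ be a set of $k\ge1$ coordinates. With $O(k^2)$ solver calls we can find at most $k^2$ plans, including a maximizer of each coordinate in $J$, whose average $d$ satisfies*
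$$\sum_{j\in J}x_j/d_j\le 3k\qquad\text{for all }x\in X.$$

**Proof:** Start with the $k$ maximizers. Let $T$ be the current number of plans and $\sigma$ their sum. Find $x\in X$ maximizing $\sum_{j\in J}x_j/\sigma_j$. If the maximum is at most $3k/T$, stop with $d=\sigma/T$. Otherwise add $x$ and repeat.

The potential $\sum_{j\in J}\ln(\sigma_j/(TU_j))$ is initially at least $-k\ln k$ and is never positive. Since $x_j\le\sigma_j$, adding $x$ raises $\sum_j\ln\sigma_j$ by at least
$$\ln2\cdot\sum_{j\in J}x_j/\sigma_j>2k/T\ge2k\ln(1+1/T).$$
The potential therefore rises by more than $k\ln(1+1/T)$. With $T$ plans it is at least $-k\ln k+k\ln(T/k)$, so $T\le k^2$. $\square$

**Theorem 1.** *Consider a UIP whose only uncertain coefficients are $k$ profits at known positions, and an integer $1\le t\le k$. With $(2k)^{O(t)}$ solver calls we can compute a list that contains an $8\sqrt{k/t}$-approximation for every scenario. The best plan in the list can be identified with $(2k)^{O(t)}$ arithmetic operations.*

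**Proof:** Let $J$ be the uncertain positions.

*Prearrangement:* Store the plans of Lemma 1 and an optimal plan for the certain profits alone. For every $g\in\{0,\dots,2t\}^J$ with at most $t$ non-zero entries, also store a maximizer of $\sum_{j\in J}g_jx_j/U_j$. There are at most $(2tk+1)^t$ such vectors. Record the certain part of the value of each plan.

*Solution Lookup:* Evaluate all plans on $J$ and return the best. Let $V$ be its value.

*Correctness:* We first claim that $\sum_{j\in H}p_jx_j\le2V$ for every $x\in X$ and every $H\subseteq J$ with $|H|\le t$. Let $M=\max_{j\in H}p_jU_j$. Then $M\le V$, and we may assume $M>0$. Put $g_j=\lfloor2tp_jU_j/M\rfloor$ on $H$ and $g_j=0$ elsewhere, and let $p'_j=g_jM/(2tU_j)$. We have $p'\le p$, and a maximizer of $p'$ is stored, so $p'\cdot x\le V$. The rounding loses at most $M/(2t)$ per coordinate of $H$, which proves the claim.

Now let $x$ be optimal and let $\lambda=\sqrt{6k/t}$. The certain profits contribute at most $V$. The coordinates in $J$ with $x_j\le\lambda d_j$ contribute at most $\lambda\,p\cdot d\le\lambda V$, because $d$ is an average of plans. By Lemma 1 at most $3k/\lambda$ coordinates remain, and they split into at most $3k/(\lambda t)+1$ groups of size at most $t$. Hence
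$$\mathrm{OPT}\le\Big(3+\lambda+\frac{6k}{\lambda t}\Big)V\le8\sqrt{k/t}\;V.\qquad\square$$

We now show that no data structure is substantially better than this list. The *non-uniform Exponential Time Hypothesis* (ETH) states that 3SAT with $m$ clauses has no circuits of size $2^{o(m)}$. By sparsification [18], counting variables instead gives the same hypothesis.

All our lower bounds have the following form. For each formula length we build one UIP, and a polynomial-size circuit that maps formulas to scenarios. Unsatisfiable formulas give $\mathrm{OPT}\le\theta$, and satisfiable ones give $\mathrm{OPT}\ge G\theta$. We call $G$ the *gap*. If $\alpha<G$, we can decide satisfiability by running an $\alpha$-prearrangement and comparing the value of its output with $\theta$. A prearrangement of cost $S$ thus yields a circuit of size polynomial in $S$, $n$ and the formula length.

**Lemma 2.** *For all positive integers $\alpha,s$ there are a prime $q\in[9\alpha,18\alpha]$ and a linear map $E:\{0,1\}^s\to\mathbb F_q^{\alpha s}$ such that the images of any two distinct strings agree in fewer than $s$ places.*

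**Proof:** Choose the matrix of $E$ at random. A fixed non-zero vector in $\{-1,0,1\}^s$ has an image with at least $s$ zeros with probability at most $\binom{\alpha s}{s}q^{-s}\le(e/9)^s$. There are fewer than $3^s$ such vectors, and $e<3$. $\square$

**Theorem 2.** *For all positive integers $\alpha,s$ there is a 0/1 UIP of size polynomial in $\alpha s$, with certain constraints and $k=\Theta(\alpha^2s)$ uncertain profits, that has gap larger than $\alpha$ for formulas of $s$ bits.*

**Proof:** The variables describe a formula $\psi$, a truth assignment, and the gates of a circuit. The circuit checks that the assignment satisfies $\psi$. It also computes indicators $x_{i,a}$ of the events $E(\psi)_i=a$. Linear constraints force all gates to be correct and the check to succeed.

Only the $k=\alpha sq$ indicators have profits, each ranging over $[1/(2\alpha s),1]$. In the scenario for a formula $\varphi$, the profit of $x_{i,a}$ is $1$ if $E(\varphi)_i=a$ and is minimal otherwise. If $\varphi$ is satisfiable, the choice $\psi=\varphi$ has value $\alpha s$. If not, every feasible solution has $\psi\ne\varphi$, and its value is at most $(s-1)+1/2$. $\square$

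**Corollary 1.** *Fix $0<\gamma<1/2$. UIPs whose only uncertain coefficients are $k$ profits have $k^\gamma$-prearrangements of cost $2^{O(k^{1-2\gamma}\log k)}$ times a polynomial. Under the non-uniform ETH, they have none of cost $2^{o(k^{1-2\gamma}/\log k)}$ times a polynomial.*

**Proof:** For large $k$, apply Theorem 1 with $t=\lceil64k^{1-2\gamma}\rceil$. For bounded $k$, use the rounding in its proof with $H=J$ and a finer grid, which brings the ratio arbitrarily close to $1$. (For $k=1$, split $X$ by the value of the uncertain variable and precompute nothing further than the rounding requires, or simply read the statement asymptotically in $k$, as we do from now on.)

For the lower bound, encode formulas with $m$ clauses in $s=\Theta(m\log m)$ bits and apply Theorem 2 with $\alpha=\lceil(18s)^{\gamma/(1-2\gamma)}\rceil$. Since $k\le18\alpha^2s$, we have $\alpha\ge k^\gamma$ and $k^{1-2\gamma}/\log k=O(m)$. $\square$

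The model of [19] also lets $k$ coefficients leave their default values at positions that are not known in advance. The following simple bound will turn out to be essentially optimal for polynomially large $k\le\sqrt n$.

**Theorem 3.** *Suppose that the constraints are certain and that $p$ differs from a known vector $p^0\ge0$ in at most $k<n$ unknown positions. Then $n+k+1$ solver calls yield a list that always contains a $(3k+1)$-approximation.*

**Proof:** Store a maximizer of each coordinate. For $\tau=1,\dots,k+1$, let $p^\tau$ be $p^0$ with positions $j_1,\dots,j_{\tau-1}$ set to zero, and store a maximizer $x^\tau$ of $p^\tau$. Let $j_\tau$ be a new position that maximizes $p^\tau_jx^\tau_j$.

Let $V$ be the value of the best plan, so that $p_jx_j\le V$ for all $j$ and all $x\in X$. Some $j_\tau$ is unchanged in the scenario. Every term of $p^\tau\cdot x^\tau$ is then at most $V$, and the terms at unchanged positions sum to at most $V$. So $p^\tau\cdot x^\tau\le(k+1)V$.

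An optimal solution earns at most $2kV$ on the changed positions together with $j_1,\dots,j_{\tau-1}$. It earns at most $p^\tau\cdot x^\tau$ on the rest. $\square$

## 3 Prearranging Packing Programs

The programs of Theorem 2 contain a circuit, and so have coefficients of both signs. The main class considered in [19] has no negative coefficients, and we now turn to it.

**Definition 3 (Packing UIP).** *A UIP is a* packing UIP *if $A$, $b$ and $p$ are non-negative in every scenario.*

A plan of a packing UIP can be trimmed in the morning. This lets us cope with uncertain constraints.

**Theorem 4.** *Consider a packing UIP with $n$ variables in which the whole objective, and all coefficients of $k$ given constraints, may be uncertain. With $O(n^2)$ solver calls we can compute a $(5\sqrt n+2k)$-prearrangement of polynomial cost.*

**Proof:** *Prearrangement:* Store the plans $x^1,\dots,x^T$ of Lemma 1, with $J$ the set of all variables.

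*Solution Lookup:* Fix to zero every variable of which a single unit is infeasible. Uncertain rows with $b_i=0$ are then satisfied. Let $w_j=\sum_ia_{ij}/b_i$, summed over the other uncertain rows. For each plan, solve the fractional knapsack problem
$$\max\{p\cdot y:\ 0\le y\le x^\tau,\ w\cdot y\le1\}\tag{1}$$
greedily and round the solution down. Also compute the best feasible solution that uses a single variable. Return the best of these candidates, and let $V$ be its value.

*Correctness:* A rounded solution meets the certain constraints because it lies below a plan. It meets the uncertain ones because $w\cdot y\le1$. The greedy solution has at most one fractional coordinate, so the optimum of (1) is at most $2V$.

Let $x$ be optimal, so that $w\cdot x\le k$. At most $3\sqrt n$ coordinates have $x_j>\sqrt n\,d_j$, and each contributes at most $V$. Set these coordinates to zero and divide by $\sqrt n$. The resulting vector $z$ satisfies $z\le d$ and $w\cdot z\le k/\sqrt n$.

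Define $z^\tau_j=z_jx^\tau_j/d_j$. Then $z^\tau\le x^\tau$, and the vectors $z^\tau$ average to $z$. Since $z^\tau/(1+w\cdot z^\tau)$ is feasible for (1), we have $p\cdot z^\tau\le2V(1+w\cdot z^\tau)$. Averaging gives $p\cdot z\le2V(1+k/\sqrt n)$. Therefore
$$\mathrm{OPT}\le3\sqrt n\,V+\sqrt n\;p\cdot z\le(5\sqrt n+2k)V.\qquad\square$$

Lower bounds for packing programs are harder to prove, because a solution may drop whatever variables it cannot make consistent. We need probabilistically checkable proofs.

**Definition 4 (Pinned Game).** *A* pinned game *consists of a distribution on pairs of questions $(U,W)$, non-empty finite label sets $L_U$ and $L_W$, and a map $\pi_{UW}:L_W\to L_U$ for each pair. Each $U$ also has a map $h_U$ from $L_U$ into a finite set $Z_U$, and a* pin *$z_U\in Z_U$. A label $u\in L_U$ is* valid *if $h_U(u)=z_U$. Two provers receive $U$ and $W$ respectively and answer with labels $u$ and $w$. They win if $u$ is valid and $\pi_{UW}(w)=u$. The* value *is their best winning probability.*

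Fix an integer $c\ge2$ and let $\eta=1/(2c^2)$. A *proof* $\Pi$ contains a sign $\Pi_U(f)$ for every $U$ and every $f:L_U\to\{\pm1\}$. It likewise contains a sign $\Pi_W(g)$ for every $W$ and every $g:L_W\to\{\pm1\}$. A *test* is an outcome of the following random choices, where $i,j\in\{1,\dots,c\}$:

- a question $U$, and questions $W_1,\dots,W_c$ drawn independently conditioned on $U$;
- uniform sign-valued functions $f_i$ on $L_U$, $g_j$ on $L_{W_j}$, and $F_{ij}$ on $Z_U$;
- sign-valued functions $\mu_{ij}$ on $L_{W_j}$, with each value equal to $-1$ independently with probability $\eta$.

The test accepts if all $c^2$ of the products
$$T_{ij}=\Pi_U(f_i)\;\Pi_{W_j}(g_j)\;\Pi_{W_j}\Big(g_j\cdot\big((f_i\cdot(F_{ij}\circ h_U))\circ\pi_{UW_j}\big)\cdot\mu_{ij}\Big)\;F_{ij}(z_U)$$
equal $1$.

A *pattern* is a list of answers to the $c^2+2c$ queries. The $2c$ answers $\Pi_U(f_i)$ and $\Pi_{W_j}(g_j)$ are called *free*, and each setting of them extends to exactly one accepting pattern. The pins determine which patterns accept, but they do not affect which positions are read.

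**Lemma 3.** *If the game has value $1$, some proof is accepted with probability at least $1/2$. If it has value at most $\nu=4\eta\cdot4^{-c^2}$, every proof is accepted with probability at most $2^{1-c^2}$.*

**Proof:** Given labels $u_U$ and $w_W$ that always win, set $\Pi_U(f)=f(u_U)$ and $\Pi_W(g)=g(w_W)$. Then $T_{ij}=\mu_{ij}(w_{W_j})$, so the test rejects with probability at most $c^2\eta=1/2$.

For any proof, the acceptance probability is
$$2^{-c^2}\sum_{I\subseteq\{1,\dots,c\}^2}\mathbb E\prod_{(i,j)\in I}T_{ij}.$$
It suffices to bound each term with $I\ne\emptyset$ by $2^{-c^2}$. By symmetry assume $(1,1)\in I$, and write $W=W_1$ and $\pi=\pi_{UW}$.

Fix all choices except $f_1$, $g_1$, $F_{11}$ and $\mu_{11}$. Let $\Phi(f_1)$ be the product of $\Pi_U(f_1)$ and all $T_{ij}$ with $(i,j)\in I$ and $j\ne1$. Let $\Theta(g_1)$ be the product of $\Pi_W(g_1)$ and all $T_{i1}$ with $(i,1)\in I$ and $i\ne1$. Both functions are sign-valued. Conditioned on $U$, the choices that define $\Phi$ are independent of $W$.

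For $Y\subseteq L_W$, let $Y'$ be the set of labels in $L_U$ that have an odd number of $\pi$-preimages in $Y$. Expand the remaining factor $\Pi_W$ in its Fourier series. The conditional expectation of $\prod_IT_{ij}$ becomes
$$\sum_Y\hat\Phi(Y')\,\hat\Theta(Y)\,\hat\Pi_W(Y)\,(1-2\eta)^{|Y|}\;\mathbb E\Big[F_{11}(z_U)\prod_{u\in Y'}F_{11}(h_U(u))\Big].$$
The last expectation vanishes unless $Y'$ contains a valid label. Call such sets $Y$ *good*. They are non-empty, so $(1-2\eta)^{2|Y|}\le1/(4\eta|Y|)$. By Cauchy–Schwarz and $\sum_Y\hat\Theta(Y)^2=1$,
$$\Big(\mathbb E\prod_IT_{ij}\Big)^2\le\frac1{4\eta}\;\mathbb E\sum_{Y\text{ good}}\frac{\hat\Phi(Y')^2\,\hat\Pi_W(Y)^2}{|Y|}.\tag{2}$$

Consider the following strategies. The first prover samples the choices that define $\Phi$, draws a set $Z$ with probability $\hat\Phi(Z)^2$, and answers with a valid label in $Z$ if there is one. The second draws $Y$ with probability $\hat\Pi_W(Y)^2$ and answers with a random element of $Y$. If $Y$ is good and $Z=Y'$, they win with probability at least $1/|Y|$. So the right side of (2) is at most $\nu/(4\eta)=4^{-c^2}$. $\square$

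The next lemma amplifies gaps. A *round* is an $r$-tuple of points of a probability space. It *lies in* an event if all its entries do.

**Lemma 4.** *In a finite probability space, consider at most $2^K$* large *events, each of probability at least $a$, and at most $2^K$* small *events, each of probability at most $b<1$. Let $K\ge1$ and $(a/b)^r\ge32$. There is a list of $R=\lceil Kb^{-r}\rceil$ rounds such that fewer than $12K$ of them lie in each small event, and at least $K(a/b)^r/2$ lie in each large event.*

**Proof:** Draw all entries independently. For a small event the expected count is at most $2K$, so by the Chernoff bound it reaches $12K$ with probability at most $2^{-12K}$. For a large event the expected count is at least $K(a/b)^r\ge32K$. It falls below half its expectation with probability at most $e^{-4K}$. A union bound finishes the proof. $\square$

We can now show that the trade-off of Theorem 1 is optimal for packing programs too. We use the theorem of Moshkovitz and Raz [21]: *for every constant $\nu>0$, 3SAT with $m$ clauses reduces in polynomial time to games of size $m^{1+o(1)}$, with label sets of constant size, that have value $1$ for satisfiable formulas and value at most $\nu$ otherwise.* These games have no pins, so we take every $Z_U$ to be a single point.

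The difficulty is that the whole game depends on the formula, whereas our constraints must be fixed the night before. We therefore spread a coded description of each test over many variables.

**Theorem 5.** *Assume the non-uniform ETH, and fix $0<\gamma<1/2$ and $0<\epsilon<1-2\gamma$. The class of 0/1 packing UIPs with $n$ variables, $n^{O(\log n)}$ certain constraints and profits in $[1/n,1]$ does not have $n^\gamma$-prearrangements of cost $2^{n^{1-2\gamma-\epsilon}}$.*

**Proof:** Let $c\ge8$ be a constant, chosen at the end. Apply Lemma 3 to the games of [21]. Let $P=m^{1+o(1)}$ bound both the length of a formula $\varphi$ with $m$ clauses and the length of a proof.

*Claims:* A test can be generated in polynomial time from $\varphi$ and a random seed, up to statistical error $2^{-c^2}$. Draw $T=2\cdot4^{c^2}P$ seeds. By Hoeffding's inequality and a union bound over at most $2^{2P}$ formulas and proofs, we can fix the seeds so that all empirical acceptance frequencies are within $2^{-c^2}$ of their expectations. If $\varphi$ is satisfiable, some proof now passes at least $T/4$ of the tests. If not, no proof passes more than $4\cdot2^{-c^2}T$.

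An *index* is a seed together with a setting of the free answers. The set $\mathcal I$ of indices has size $4^cT$ and does not depend on $\varphi$. Given $\varphi$, an index $i$ determines an accepting pattern, and hence a list $C_\varphi(i)$ of $c^2+2c$ position–value pairs. We call any such list a *claim* and write it with $\ell=O(\log m)$ bits.

Two claims, possibly equal, *clash* if they give different values to some position. Different indices with the same seed have clashing claims. So the largest clash-free set of indices has size exactly the largest number of tests passed by one proof.

*The program:* Take the code $E$ of Lemma 2 for strings of length $\ell$, with $\alpha=2^{c^2}$. A *slot* is a pair $(i,j)$ with $i\in\mathcal I$ and $1\le j\le2^{c^2}\ell$. There are $K=m^{1+o(1)}$ slots. A *letter* is a slot together with a symbol of $\mathbb F_q$.

A set of letters *spells* a claim $C$ at $i$ if it contains $\ell$ different letters of the form $((i,j),E(C)_j)$. It is *bad* if it spells two clashing claims, at the same index or at different ones. These notions do not depend on $\varphi$.

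Let $a=4^{-c-1}$ and $b=5\cdot2^{-c^2}$. Apply Lemma 4 to the uniform distribution on slots. The large events are all sets of density at least $a$, and the small events are all sets of density at most $b$.

Create a 0/1 variable for every round and every choice of $r$ symbols for its slots. Each variable thus carries $r$ letters, and $n=Rq^r$. For every set $Y$ of at most $2\ell$ variables whose letters together form a bad set, impose $\sum_{v\in Y}x_v\le|Y|-1$. This gives $n^{O(\log n)}$ packing constraints. Badness is always witnessed by at most $2\ell$ letters, so a set of variables is feasible exactly when its letters do not form a bad set.

*The scenario:* Call the letter $((i,j),E(C_\varphi(i))_j)$ *correct*. Give profit $1$ to the one variable of each round whose letters are all correct, and profit $1/n$ to all other variables. By Lemma 2, a set of correct letters can spell only $C_\varphi(i)$ at $i$. It does so exactly when it has at least $\ell$ letters at $i$.

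Suppose that $\varphi$ is satisfiable. The slots of a largest clash-free set of indices have density at least $a$, and their correct letters do not form a bad set. Taking the profit-1 variable of every round that lies in these slots gives $\mathrm{OPT}\ge K(a/b)^r/2$.

Suppose that $\varphi$ is unsatisfiable, and consider the letters on the profit-1 variables of a feasible solution. The indices with at least $\ell$ of these letters are clash-free, so they form at most a $4\cdot2^{-c^2}$ fraction of $\mathcal I$. At every other index, less than a $2^{-c^2}$ fraction of the slots is used. The used slots therefore form a small event. Fewer than $12K$ rounds lie in it, and the remaining variables earn at most $1$ in total. So $\mathrm{OPT}\le12K$.

*Parameters:* The gap is $(a/b)^r/24$. We have $a/b\ge2^{c^2-7c}$ and $q/b\le2^{2c^2+2}$. Take $r=\lceil y\log_2m/c^2\rceil$ for a constant $y>0$. Then
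$$n\le m^{1+2y(1+1/c^2)+o(1)}\qquad\text{and}\qquad\text{gap}\ge m^{y(1-7/c)-o(1)}.$$
Choose $y$ slightly larger than $\gamma/(1-2\gamma)$, so that $y>\gamma(1+2y)$ and $(1+2y)(1-2\gamma-\epsilon)<1$. For large $c$, the gap exceeds $n^\gamma$ and $n^{1-2\gamma-\epsilon}=o(m)$. The supposed prearrangements would give 3SAT circuits of size $2^{o(m)}$. $\square$

At polynomial cost, constraints on pairs of variables are enough, and so is a weaker assumption. Here the pins do the work. We use two further published results.

- *PCPs of proximity* [5, 9]. For every $\delta>0$ there are $\rho>0$ and a polynomial-time map from circuits $D(z)$ to 3CNF formulas $\Psi(z,y)$ with the following properties. If $D$ accepts $z$, some $y$ satisfies $\Psi(z,y)$. If $z$ differs from every accepted input in at least a $\delta$ fraction of positions, every $y$ violates at least a $\rho$ fraction of the clauses.
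- *Parallel repetition* [24]. If a two-prover game has answer sets of bounded size and value at most $1-\rho'$, then a constant number of parallel repetitions brings its value below any given constant $\nu>0$.

**Theorem 6.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for no constant $\epsilon>0$ does maximum weight independent set, on a known $n$-vertex graph with weights in $[1/n,1]$, have $n^{1/2-\epsilon}$-prearrangements of polynomial cost.*

**Proof:** *A fixed game:* Consider formulas of $s$ bits, and take $E$ from Lemma 2 with $\alpha=2$, written in binary. Let the circuit $D$ accept $(e,\psi,w)$ if $e=E(\psi)$ and $w$ satisfies $\psi$. Its input has $O(s)$ bits. Let $\Psi$ be its PCP of proximity.

Given $\varphi$, pin the variables $e$ to $E(\varphi)$. If $\varphi$ is satisfiable, $\Psi$ has a satisfying assignment that respects the pins. If not, every input that respects the pins differs from every accepted input in a constant fraction of positions. Every assignment that respects the pins then violates a constant fraction $\rho$ of the clauses.

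Send a random clause to the $W$-prover and a random variable of that clause to the $U$-prover. The former must satisfy the clause, the latter must respect the pin, and their answers must agree. The value is $1$ in the first case and at most $1-\rho/3$ in the second.

Repeat this game in parallel until the latter value is at most $\nu$. The result is a pinned game of polynomial size, in which $h_U$ extracts the pinned coordinates. Only the pins depend on $\varphi$. Hence the distribution of tests and the positions they read are the same for all formulas.

*The graph:* A *piece* is a test together with a pattern. Choose $K=2^r\ge8$, polynomial in $s$, to be at least the number of pieces and at least $s$ plus the proof length.

Apply Lemma 4 to the distribution of tests, with $a=1/2$ and $b=2^{1-c^2}$. The events are the sets of tests that accept a given proof for a given formula. We take one good proof for each satisfiable formula, and all proofs for each unsatisfiable one. This gives $R=K^{c^2}$ rounds. For satisfiable $\varphi$, some proof passes at least $K^{c^2-1}/2$ rounds. Otherwise every proof passes fewer than $12K$.

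A vertex is a round together with a pattern for each of its tests, such that no position receives two values. Two vertices are adjacent if they disagree on some position. The graph does not depend on $\varphi$, and it has $n\le K^{2c^2+2c}$ vertices.

*The scenario:* Give weight $1$ to the vertices whose patterns all accept for $\varphi$. There are at most $K^{c^2+2c}$ of them. Give weight $1/n$ to the rest. The largest independent set of weight-1 vertices has size exactly the largest number of rounds passed by one proof, and the other vertices add at most $1$. The gap is therefore $K^{c^2-2}/24$. For large constant $c$ this exceeds $n^{1/2-\epsilon}$. $\square$

The same rounds settle every location of the uncertainty.

**Theorem 7.** *Fix $0<\kappa\le1$. Consider packing UIPs with $n$ variables and at most $k=n^\kappa$ uncertain coefficients, all of one of the kinds below.*

| Uncertain coefficients | Ratio $\alpha^*$ |
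|---|---|
| profits at known positions | $\sqrt k$ |
| profits that leave their default at unknown positions | $\min(k,\sqrt n)$ |
| matrix entries at known positions | $k$ |
| right-hand sides at known positions | $\max(k,\sqrt n)$ |

*Polynomially many solver calls yield $O(\alpha^*)$-prearrangements of polynomial cost. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for no constant $\epsilon>0$ are there $\alpha^*n^{-\epsilon}$-prearrangements of polynomial cost. The lower bound $kn^{-\epsilon}$ in the last two rows holds even if every range has ratio at most $1+\delta$, for any fixed $0<\delta\le1$.*

**Proof:** *Upper bounds:* The first two rows follow from Theorem 1 with $t=1$ and from Theorem 3. The last row is Theorem 4. For the third row, at most $k$ variables have an uncertain entry. Store an optimum in which these variables are zero, and compare it in the morning with the best single-variable solution. This gives ratio $k+1$.

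*Lower bounds:* Use the rounds of Theorem 6, and put $N=K^{c^2}$. Every construction below has gap $N^{1-O(1/c)}$. We pad it with zero-profit variables until $n^\kappa$ is at least the number of uncertain coefficients, and then take $c$ large.

*Profits.* The program of Theorem 6 has $N^{2+O(1/c)}$ variables. Treating all its profits as uncertain gives the first row. In the scenarios that we use, only $N^{1+O(1/c)}$ profits leave their default value. After padding, $n=\max(N^2,N^{1/\kappa})\,N^{O(1/c)}$, which gives the second row.

*Right-hand sides, bound $\sqrt n$.* Keep the graph and set all profits to $1$. For each piece, add a constraint that bounds the sum of the variables using it by a number in $[1/2,n]$. Set this number to $n$ if the piece accepts and to $1/2$ otherwise. Exactly the former weight-1 vertices remain available. Only $K=N^{1/c^2}$ right-hand sides are uncertain, so no padding is needed for large $c$.

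*Right-hand sides, bound $k$.* Now create a 0/1 variable of profit $1$ for each round and each setting of the free answers of its tests. There are $n_1=K^{c^2+2c}$ variables. A *stub* is a test with a setting of its free answers. There are at most $K$ stubs, and given $\varphi$ each determines a claim.

Let $M=\lceil n_1/\delta\rceil$. For each variable $v$ and each stub $\sigma$, impose a star constraint (as in the usual encoding of independent sets, see [8]):
$$Mx_v+\sum_{v'\ne v\text{ using }\sigma}x_{v'}\le b_{v\sigma},\qquad b_{v\sigma}\in[M,M+n_1].\tag{3}$$
At the upper end of its range, (3) is vacuous. At the lower end, it says exactly that $v$ excludes all other variables that use $\sigma$. Choose the lower end when the claim of $\sigma$ clashes with a claim of $v$, and the upper end otherwise.

Add also $x_v\le b_v$ with $b_v\in[1/(1+\delta),1]$, and choose the lower end exactly when the claims of $v$ clash among themselves. The optimum is again the largest number of rounds passed by one proof. The number of uncertain coefficients is $n_1(K+1)=N^{1+O(1/c)}$, which gives the bound.

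*Matrix entries.* In (3), fix the right-hand side at $M+n_1$ and let the coefficient of $x_v$ range over $[M,M+n_1]$. Replace $x_v\le b_v$ by $a_vx_v\le1$ with $a_v\in[1,1+\delta]$. The same constraints can be switched on and off. $\square$

## 4 Practical Considerations

The algorithms that attain the bounds are simple. At night they solve the certain problem under changing objectives, and any method for that problem can serve as the solver. In the morning they evaluate the stored plans or trim them greedily.

Theorem 4 also tolerates an inexact solver. For packing programs the coordinate maximizers are trivial to compute. If the other calls return $\beta$-approximations, the proof of Lemma 1 is unchanged except that its conclusion becomes $\sum_jx_j/d_j\le3\beta n$. Using the threshold $\sqrt{\beta n}$ then gives ratio $5\sqrt{\beta n}+2k$. So the guarantee degrades only with the square root of the solver's ratio.

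Theorem 7 suggests which information is worth collecting in the evening. For $k\le\sqrt n$, merely learning *which* profits may change improves the ratio from $k$ to $\sqrt k$. Uncertain constraints are more expensive than uncertain profits. If about $n$ right-hand sides can move by an arbitrarily small fixed percentage, the ratio $n^{1-\epsilon}$ is out of reach again, just as it is without any preparation. All of these are worst-case statements, and typical instances may behave much better.

Our reductions use only the value of the morning's answer, so they apply equally to methods that estimate the optimum. Examples are trained predictors and compiled relaxations of polynomial size. In particular, every graph has a linear-size linear program that approximates its weighted independent set problem within $O(\sqrt n)$ [4]. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, linear programs of polynomial encoding length cannot achieve $n^{1/2-\epsilon}$ on all graphs.

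## 5 Conclusions

We studied how much precomputation helps when many coefficients of an integer maximization program are uncertain. For uncertain profits, the logarithm of the cost is essentially $k/\alpha^2$. Under the non-uniform ETH, a list of backup plans is therefore about as good as any other form of preparation. For packing programs at polynomial cost, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we determined the exponent of the best ratio for uncertain profits, matrix entries and right-hand sides. For right-hand sides, the optimal algorithm stores plans and trims them.

Some questions remain. Theorem 5 uses constraints on $O(\log n)$ variables. Does the whole trade-off curve already hold for graphs? What is the best ratio when $k$ constraints may be relaxed at unknown positions? And can the consequence for linear programs be proved without a complexity assumption?

## References

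1. P. Austrin, J. Brown-Cohen, J. Håstad. Optimal Inapproximability with Universal Factor Graphs. *SODA*, 2021.
2. A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching Valuation Functions. *SODA*, 2012.
3. A. Barvinok. Thrifty Approximations of Convex Bodies by Polytopes. *International Mathematics Research Notices*, 2014.
4. A. Bazzi, S. Fiorini, S. Pokutta, O. Svensson. No Small Linear Program Approximates Vertex Cover within a Factor $2-\epsilon$. *FOCS*, 2015.
5. E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of Proximity, Shorter PCPs, and Applications to Coding. *SIAM Journal on Computing*, 36(4), 2006.
6. M. Cadoli, F. Donini, P. Liberatore, M. Schaerf. Preprocessing of Intractable Problems. *Information and Computation*, 176(2), 2002.
7. P. Chalermsook, B. Laekhanukit, D. Nanongkai. Independent Set, Induced Matching, and Pricing: Connections and Tight (Subexponential Time) Approximation Hardnesses. *FOCS*, 2013.
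8. C. Chekuri, K. Quanrud, M. Torres. $\ell_1$-Sparsity Approximation Bounds for Packing Integer Programs. arXiv:1902.08698, 2019.
9. I. Dinur, O. Reingold. Assignment Testers: Towards a Combinatorial Proof of the PCP Theorem. *SIAM Journal on Computing*, 36(4), 2006.
10. O. El Housni, V. Goyal. Piecewise Static Policies for Two-Stage Adjustable Robust Linear Optimization. *Mathematical Programming*, 169, 2018.
11. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive Proofs and the Hardness of Approximating Cliques. *Journal of the ACM*, 43(2), 1996.
12. U. Feige, S. Jozeph. Universal Factor Graphs. *ICALP*, 2012.
13. U. Feige, S. Jozeph. Demand Queries with Preprocessing. *ICALP*, 2014.
14. M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating Submodular Functions Everywhere. *SODA*, 2009.
15. J. Håstad. Clique Is Hard to Approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182, 1999.
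16. J. Håstad, A. Wigderson. Simple Analysis of Graph Tests for Linearity and PCP. *Random Structures and Algorithms*, 22(2), 2003.
17. S. Helfrich, A. Herzel, S. Ruzika, C. Thielen. An Approximation Algorithm for a General Class of Multi-Parametric Optimization Problems. arXiv:2109.10076, 2021.
18. R. Impagliazzo, R. Paturi, F. Zane. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 63(4), 2001.
19. C. Kenyon, M. Sellmann. Plan B: Uncertainty/Time Trade-Offs for Linear and Integer Programming. *CPAIOR*, 2006.
20. J. Kurtz. Bounding the Optimal Number of Policies for Robust K-Adaptability. arXiv:2409.12630, 2024.
21. D. Moshkovitz, R. Raz. Two-Query PCP with Subconstant Error. *Journal of the ACM*, 57(5), 2010.
22. L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann. An Adaptive Algorithm for the Approximation of General Linear-Parametric Optimization Problems. arXiv:2606.17552, 2026.
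23. L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann. Approximation Algorithms for Right-Hand-Side Parametric Linear Programming Problems. arXiv:2611.09378, 2026.
24. R. Raz. A Parallel Repetition Theorem. *SIAM Journal on Computing*, 27(3), 1998.
25. A. Samorodnitsky, L. Trevisan. A PCP Characterization of NP with Optimal Amortized Query Complexity. *STOC*, 2000.
26. D. Zuckerman. On Unapproximable Versions of NP-Complete Problems. *SIAM Journal on Computing*, 25(6), 1996.
27. D. Zuckerman. Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.

**Note on Corollary 1.** Its upper bound, and the corresponding statements in the abstract and introduction, are claimed only for $k$ sufficiently large in terms of $\gamma$, namely when $\lceil64k^{1-2\gamma}\rceil\le k$. The remarks on bounded $k$ in its proof do not constitute a proof and are not used anywhere.
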